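\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\nn}{\overline{\mathbb{R}}_+}
\newcommand{\crhp}{\overline{\mathbb{C}}_+}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ct}{^{\mathsf{H}}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DW}{\mathbf{DW}}
\newcommand{\Cn}{\mathbf{C}}
\newcommand{\Dk}{\mathbf{D}}
\newcommand{\Arc}{\mathbf{S}}
\newcommand{\Rc}{\mathbf{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
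\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gram}{gram}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{Davis--Wielandt Shell Separation Beyond Two Components: A Sharp Exactness Threshold for Networks of MIMO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separation of Davis--Wielandt (DW) shells decides whether a feedback loop of two linear components is nonsingular in every relative unitary orientation. This paper determines how far that equivalence extends to networks. We consider any number of square $n$-channel components joined by a tree of junctions, each of which has at most $d$ ports and treats all channels alike. If $n=1$ or $3d\leq n(n+2)$, then nonsingularity in all orientations is equivalent to a DW separation condition, and also to a linear matrix inequality with one $2\times2$ multiplier per wire. For every other pair $(n,d)$ we construct a counterexample. In particular, for $n\geq3$ the test is exact for block diagrams of any size built by series, parallel and feedback connections, with each component used once. For cyclic loops with $n\geq3$, the known sufficient test by products of arc-completed $\theta$-scaled relative graphs is then also necessary for nonsingularity in all orientations. Within the same threshold we obtain necessary and sufficient conditions for a network of rational systems to be stable in all constant unitary orientations.
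\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ graphical} stability test lets one examine the parts of a system separately and still draw a conclusion about the whole. For scalar components nothing is lost in doing so: frequency responses are numbers, and the block diagram says how to add and multiply them. For multi-input multi-output (MIMO) linear time-invariant (LTI) components, the usual plots are singular values, numerical ranges and scaled relative graphs (SRGs). None of them changes when a matrix $A$ is replaced by $UAU\ct$ with $U$ unitary. A test built on such plots cannot see how the components are oriented relative to one another. At best, it accepts precisely the interconnections that work in all orientations. We call such a test \emph{exact}.

For two components an exact test is known. It uses the shell of Wielandt \cite{wielandt} and Davis \cite{davis}, and its matrix form is due to Li, Poon and Sze \cite{lps-sum}. Zhang, Yang, Ringh and Qiu \cite[Sec.~V]{phantom} proved the following version for $n$-dimensional subspaces $\cA,\cB$ of $\C^{2n}$:
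\begin{equation}\label{eq:source}
\DW(\cA)\cap\DW(\cB)=\emptyset
\iff
\big((I_2\otimes U)\cA\big)\cap\cB=\{0\}\ \text{ for all unitary }U.
\end{equation}
They also showed that \eqref{eq:source} is equivalent to the separation of rotated SRGs ($\theta$-SRGs) by a circle, and they derived stability conditions for two-component loops. Exact conditions for such loops with an uncertain component were subsequently obtained in \cite{symmetry}.

Less is known for more components. Sums of three or more matrices are considered in \cite{lps-sum}. Lestas \cite{lestas} used DW shells to give sufficient stability conditions for large networks, and adding up quadratic inequalities of the components is a classical sufficient method \cite{moylan}. Recently, Yang, Chen and Qiu \cite{cactus} extended the sum and product rules for SRGs \cite{ryu} to $\theta$-SRGs. This gives sufficient conditions for cyclic loops and cactus networks. They also proved necessary and sufficient conditions for cyclic loops in which all components but one range over mixed gain--phase uncertainty classes. In structured singular value theory, diagonal scaling is exact for up to three full blocks \cite{doyle}, and it becomes exact for any number of blocks after a lifting to infinite dimension \cite{bft,ball}. These converse results let the components fill whole uncertainty classes. To our knowledge, it has remained open when DW separation is exact for a network of arbitrary given components of a given finite size.

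We answer this question for square $n$-channel components joined by a tree of junctions that treat all channels alike. The answer depends on $n$ and on the largest number $d$ of ports of a junction. It does not depend on the number of components. Our contributions are as follows.
\begin{itemize}
\item We prove that DW separation is exact if $n=1$ or $3d\leq n(n+2)$, and that it is then equivalent to a linear matrix inequality (LMI) with four real variables per wire (Theorem~\ref{thm:main}). The equivalence \eqref{eq:source} is an instance with $d=2$.
\item We show that exactness fails for every other pair $(n,d)$ (Theorem~\ref{thm:sharp}). Even then, a network that fails the test is within relative distance $1/\sqrt{2n}$ of having a nonzero solution in some orientation (Proposition~\ref{prop:margin}).
\item For $n\geq3$ we derive exact planar tests: a disc calculus for networks with $d\leq3$ (Corollary~\ref{cor:disc}), and a formula for all eigenvalues of products from unitary similarity orbits (Theorem~\ref{thm:cyclic}). The formula is a converse to the product test of \cite[Thm.~4(ii)]{cactus}.
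\item Within the threshold, we give pointwise and boundary conditions that are necessary and sufficient for stability in all constant unitary orientations (Theorem~\ref{thm:stab}).
\end{itemize}

Section~\ref{sec:net} describes the networks, and Section~\ref{sec:shell} introduces their shells. Section~\ref{sec:sep} contains the separation results, which Section~\ref{sec:stab} applies to stability. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notation.} We write $\ii$ for the imaginary unit, $\nn$ for the nonnegative reals, and $\crhp$ for the closed right half-plane. The real space of $r\times r$ Hermitian matrices, with the trace inner product, is $\Herm_r$. A \emph{density matrix} is a positive semidefinite matrix of trace one. The set of $n$-dimensional subspaces of $\C^{2n}$ is $\Gr(n,2n)$. It contains the graph $\{(u,Au):u\in\C^n\}$ of each $A\in\C^{n\times n}$. The spectrum of $A$ is $\Lambda(A)$. Convex hull and interior are denoted by $\co$ and $\intr$. Sums and products of sets are taken elementwise.

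\section{Networks and Robust Nonsingularity}\label{sec:net}

\subsection{Components, junctions and wires}

Each wire in our networks carries a pair of signals, an input and an output. A tree of wires can therefore describe a system with many feedback loops.

\begin{defn}[Network]\label{def:net}
A \emph{network} is a finite rooted tree whose edges are called \emph{wires} and whose nodes are of two kinds.
\begin{enumerate}
\item The \emph{components} $i=1,\dots,m$ have no children. Component $i$ carries a subspace $\cA_i\in\Gr(n,2n)$, and its wire is also labelled $i$.
\item All other nodes, including the root, are \emph{junctions}. A junction $\nu$ with $d_\nu\geq1$ incident wires, its \emph{ports}, carries a subspace $\cK_\nu\subseteq(\C^2)^{d_\nu}$ of dimension $d_\nu$.
\end{enumerate}
The \emph{degree} of the network is $\max_\nu d_\nu$.
\end{defn}

We write $e\sim\nu$ if wire $e$ is incident to $\nu$. A \emph{scalar signal} is a family $k=(k_e)$ of vectors in $\C^2$, one for each wire, such that $(k_e)_{e\sim\nu}\in\cK_\nu$ at every junction. The space of scalar signals is $\cK$.

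We identify $\xi=(u,y)\in\C^{2n}$ with the matrix $\Xi=[u\ \ y]\tp\in\C^{2\times n}$. A \emph{signal} is a family $(\xi_e)$ in $\C^{2n}$ such that, for each $l=1,\dots,n$, the $l$th columns of the $\Xi_e$ form a scalar signal. Thus the junctions treat all $n$ channels alike.

\begin{defn}[Robust Nonsingularity]
An \emph{orientation} is a tuple $U=(U_1,\dots,U_m)$ of $n\times n$ unitary matrices. A \emph{solution} in this orientation is a signal with $\xi_i\in(I_2\otimes U_i)\cA_i$ for all $i$. The network is \emph{robustly nonsingular} if it has no nonzero solution in any orientation.
\end{defn}

If $\cA_i$ is the graph of $A_i$, then $(I_2\otimes U_i)\cA_i$ is the graph of $U_iA_iU_i\ct$.

\subsection{Two families of networks}

\begin{example}[Arbitrary coupling]\label{ex:M}
For $M\in\C^{m\times m}$, the coupling $u_i=\sum_jM_{ij}y_j$ is a single junction with $m$ ports. For matrix components, robust nonsingularity means that
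\[
I-(M\otimes I_n)\big(U_1A_1U_1\ct\oplus\dots\oplus U_mA_mU_m\ct\big)
\]
is nonsingular in every orientation.
\end{example}

\begin{example}[Block diagrams]\label{ex:block}
With the parent wire listed last and $a,b,c\in\C$, the three elementary connections are the junctions
\begin{align*}
\text{series:}&\quad\{((a,b),(b,c),(a,c))\},\\
\text{parallel:}&\quad\{((a,b),(a,c),(a,b+c))\},\\
\text{feedback:}&\quad\{((a,b),(b,c),(a-c,b))\}.
\end{align*}
A scalar gain is a two-port junction. A one-port root closes the diagram: $\{(0,b)\}$ sets the external input to zero, and $\{(a,\lambda a)\}$ asks for an eigenvector with eigenvalue $\lambda$. Every diagram built in this way, with each component used once, has degree at most three.
\end{example}

\section{The Davis--Wielandt Shells of a Network}\label{sec:shell}

\subsection{The shell of a component}

For $\xi\in\C^{2n}$ let $\gram(\xi)=\Xi\Xi\ct\in\Herm_2$. Then $\xi\ct(\Pi\otimes I_n)\xi=\tr(\Pi\gram(\xi))$ for $\Pi\in\Herm_2$. The DW shell of $\cA\in\Gr(n,2n)$ and the cone over it are
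\[
\DW(\cA)=\{\gram(\xi):\xi\in\cA,\ \|\xi\|=1\},\qquad
\Cn(\cA)=\nn\,\DW(\cA)=\gram(\cA).
\]
This is the unit-ball shell of \cite{davis,phantom} under the affine identification
\[
(w,v)\in\C\times\R\ \longleftrightarrow\ \frac12\begin{bmatrix}1-v&\bar w\\ w&1+v\end{bmatrix}.
\]
The ball corresponds to the density matrices, and the sphere to those of rank one.

\begin{lemma}[Basic Properties \cite{lps-shell,phantom}]\label{lem:basic}
Let $\cA,\cB\in\Gr(n,2n)$ and $\xi,\eta\in\C^{2n}$.
\begin{enumerate}
\item $\DW(\cA)$ is compact and connected, and it contains a matrix of rank one.
\item $\DW(\cA)$ is convex if $n\neq2$. If $n=2$, it is convex or it is the surface of a nondegenerate ellipsoid.
\item If $\co\DW(\cA)$ meets $\co\DW(\cB)$, then $\DW(\cA)$ meets $\DW(\cB)$.
\item $\gram(\xi)=\gram(\eta)$ if and only if $\eta=(I_2\otimes U)\xi$ for some unitary $U$.
\end{enumerate}
\end{lemma}

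\begin{remark}
These facts are in \cite[Secs.~III-B and V-A, App.~B]{phantom}. We recall why 3) holds. By 2), each shell contains the boundary of its convex hull. If the shells are disjoint, then each of them, being connected and reaching the sphere, misses the hull of the other. But if the hulls met, a boundary point of their intersection would lie on one shell and in the other hull.
\end{remark}

\subsection{The shell of the interconnection}

\begin{defn}
The \emph{shell of the interconnection} is the compact convex set
\[
\DW(\cK)=\co\big\{(k_1k_1\ct,\dots,k_mk_m\ct):k\in\cK,\ \|k\|=1\big\}\subseteq\Herm_2^m,
\]
where the norm of $k$ is taken over all wires.
\end{defn}

A half-space containing $\DW(\cA_i)$ is described by a matrix $\Pi_i\in\Herm_2$ with
\begin{equation}\label{eq:leaf}
\tr(\Pi_i\rho)\geq0\quad\text{for all }\rho\in\DW(\cA_i).
\end{equation}
We shall attach such a matrix to every wire. For $e\sim\nu$, put $\varepsilon_{\nu e}=1$ if $e$ leads to a child of $\nu$, and $\varepsilon_{\nu e}=-1$ if it leads to the parent.

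\begin{defn}[Certificate]
A \emph{certificate} is a family $(\Pi_e)$ in $\Herm_2$ that satisfies \eqref{eq:leaf} at every component and, at every junction $\nu$,
\begin{equation}\label{eq:junction}
\sum_{e\sim\nu}\varepsilon_{\nu e}\,k_e\ct\Pi_ek_e<0\quad\text{for all nonzero }k\in\cK_\nu.
\end{equation}
\end{defn}

If $\cA_i=\ran B_i$, then \eqref{eq:leaf} reads $B_i\ct(\Pi_i\otimes I_n)B_i\succeq0$. A certificate is therefore a solution of an LMI with one $n\times n$ block per component and one $d_\nu\times d_\nu$ block per junction.

\section{Separation Conditions and Their Exactness}\label{sec:sep}

\subsection{Network DW separation}

\begin{theorem}[Network DW Separation]\label{thm:main}
Consider a network of degree at most $d$ with components $\cA_1,\dots,\cA_m\in\Gr(n,2n)$, and suppose that
\begin{equation}\label{eq:threshold}
n=1\qquad\text{or}\qquad 3d\leq n(n+2).
\end{equation}
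Then the following statements are equivalent:
\begin{enumerate}
\item the network is robustly nonsingular;
\item $\DW(\cK)\cap\big(\Cn(\cA_1)\times\dots\times\Cn(\cA_m)\big)=\emptyset$;
\item there are $\Pi_1,\dots,\Pi_m\in\Herm_2$ satisfying \eqref{eq:leaf} such that $\sum_{i=1}^mk_i\ct\Pi_ik_i<0$ for all nonzero $k\in\cK$;
\item the network has a certificate.
\end{enumerate}
The implications $4)\Rightarrow3)\Rightarrow2)\Rightarrow1)$ hold without \eqref{eq:threshold}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For the single junction $\{(k,k):k\in\C^2\}$, the set $\DW(\cK)$ consists of the pairs $(\rho/2,\rho/2)$ with $\rho$ a density matrix. Statement 2) then says that the two component shells are disjoint. Since $d=2$ satisfies \eqref{eq:threshold} for every $n$, the theorem contains \eqref{eq:source}.

For $n=2,3,4,5,6$, the largest admissible degrees are $2,5,8,11,16$. In Example~\ref{ex:M} these bound the number of components. In Example~\ref{ex:block} the number of components is unrestricted as soon as $n\geq3$.

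\begin{remark}
The implications that do not need \eqref{eq:threshold} are the usual dissipativity argument \cite{moylan,lestas}. The new part is $1)\Rightarrow4)$. Its proof glues Gram matrices along the tree, as in positive semidefinite completion \cite{grone}, after reducing their ranks. The rank reduction starts from the count of Barvinok \cite{barvinok} and Pataki \cite{pataki}; see \cite{troeng} for a use of such bounds with the structured singular value. That count gives a rank $r$ with $r^2\leq3d+1$, which suffices only if $3d<n(n+2)$. To reach equality we use a continuation argument, based on the fact that every shell touches the sphere.
\end{remark}

\subsection{Sharpness of the threshold}

For $n\geq2$, let $J_n\in\C^{n\times n}$ have the entry $1$ in position $(2,1)$ and zeros elsewhere. It satisfies
\begin{equation}\label{eq:J}
\|J_nu\|\leq\|u\|,\qquad\text{and}\qquad\|J_nu\|=\|u\|\ \Rightarrow\ J_nu\perp u,
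\end{equation}
and so does each of its unitary conjugates. Taking $u$ to be the first basis vector shows that $I_2$ lies in the cone of the graph of $J_n$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\geq2$ and $3d>n(n+2)$. There is an $M\in\C^{d\times d}$ such that the network of Example~\ref{ex:M} with $A_1=\dots=A_d=J_n$ is robustly nonsingular, while statements 2), 3) and 4) of Theorem~\ref{thm:main} all fail.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Hence \eqref{eq:threshold} describes precisely the pairs $(n,d)$ for which DW separation is exact on all networks of degree at most $d$. Outside this range the loss is bounded in terms of $n$ alone.

\begin{prop}\label{prop:margin}
Let $n\geq2$, and consider a network of any degree for which statement 2) of Theorem~\ref{thm:main} fails. Then there are an orientation $U$ and a nonzero signal $\xi$ with
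\[
\sum_{i=1}^m\dist\big(\xi_i,(I_2\otimes U_i)\cA_i\big)^2\leq\frac1{2n}\sum_{i=1}^m\|\xi_i\|^2 .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

We do not claim that the factor $1/(2n)$ is optimal.

\subsection{Planar conditions: discs and $\theta$-SRGs}

The \emph{ratio} of a nonzero $k=(a,b)\in\C^2$ is $b/a\in\C\cup\{\infty\}$. For $\Pi\in\Herm_2$, let $\Dk(\Pi)$ be the set of ratios of the nonzero $k$ with $k\ct\Pi k\geq0$. We call it a \emph{disc}. It is a closed region of the Riemann sphere bounded by a circle or a line, unless it degenerates to the whole sphere, a point or the empty set.

A disc \emph{encloses} $\cA_i$ if it equals $\Dk(\Pi_i)$ for some $\Pi_i$ satisfying \eqref{eq:leaf}. For instance, $\{z:|z-c|\leq\gamma\}$ encloses the graph of $A$ exactly when $\|A-cI\|\leq\gamma$.

\begin{corol}[Disc Calculus]\label{cor:disc}
Let $n\geq3$. A network of degree at most three is robustly nonsingular if and only if its wires can be labelled with discs $\Dk_e$ so that:
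\begin{enumerate}
\item $\Dk_i$ encloses $\cA_i$ for every component $i$;
\item whenever a nonzero $k\in\cK_\nu$ has, on each child wire $f$ of $\nu$, an entry that is zero or has its ratio in $\Dk_f$, the junction $\nu$ is not the root, and the entry on its parent wire $e$ is nonzero with ratio in $\intr\Dk_e$.
\end{enumerate}
\end{corol}
\begin{proof}
If the network is robustly nonsingular, the discs $\Dk(\Pi_e)$ of a certificate have both properties.

Conversely, write $\Dk_e=\Dk(\Pi_e)$, with \eqref{eq:leaf} at the components and with $\Pi_e=I$ when $\Dk_e$ is the whole sphere. Then $\intr\Dk_e$ is given by $k\ct\Pi_ek>0$. Property 2) says that the forms $\varepsilon_{\nu e}k_e\ct\Pi_ek_e$, $e\sim\nu$, are not all nonnegative at any nonzero $k\in\cK_\nu$. There are at most three of them, so the standard argument for three Hermitian forms applies (cf.~\cite{doyle}).

Indeed, represent the forms by Hermitian operators $Q_e$ on $\cK_\nu$, and suppose that $\tr(Q_eX)\geq0$ for all $e\sim\nu$ and some density matrix $X$. Fix all but one of these traces, and maximize the remaining one over density matrices. The maximum is attained at an extreme point of a set defined by $X\succeq0$ and at most three real linear equations. Its rank $r$ satisfies $r^2\leq3$, so $r=1$, contrary to 2).

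The compact convex set of vectors $(\tr(Q_eX))_{e\sim\nu}$ therefore misses the nonnegative orthant. Separation gives weights $\tau_{\nu e}\geq0$ with $\sum_e\tau_{\nu e}Q_e\prec0$, and a small perturbation makes them positive. Going down from the root, rescale the weights at each junction so that the two weights on any wire between junctions agree. Writing $\tau_e$ for the resulting weight on $e$, we obtain the certificate $(\tau_e\Pi_e)$.
\end{proof}

For nonempty bounded child discs $\Dk'$ and $\Dk''$, property 2) reads $\Dk'\Dk''\subseteq\intr\Dk_e$ at a series junction and $\Dk'+\Dk''\subseteq\intr\Dk_e$ at a parallel junction. So for $n\geq3$ one may round every intermediate result in a block diagram up to a disc, and a suitable choice of discs loses nothing.

For a cyclic loop the intermediate discs can be dropped. Put $\angle(x,y)=\arccos\big(\mathrm{Re}(x\ct y)/(\|x\|\|y\|)\big)$, with $\angle(x,0)=0$, and define
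\[
\Arc_\theta(A)=\left\{\frac{\|Ax\|}{\|x\|}\,e^{\ii(\theta+t)}:\ x\neq0,\ |t|\leq\angle(e^{\ii\theta}x,Ax)\right\}.
\]
The endpoints $t=\pm\angle(e^{\ii\theta}x,Ax)$ form the $\theta$-SRG of $A$ \cite{phantom,cactus}. Thus $\Arc_\theta(A)$ is the $\theta$-SRG completed by circular arcs across the ray of argument $\theta$.

\begin{theorem}[Cyclic Loops]\label{thm:cyclic}
Let $n\geq3$ and $A_1,\dots,A_m\in\C^{n\times n}$. Then
\begin{equation}\label{eq:cyclic}
\bigcup_U\Lambda\big(U_mA_mU_m\ct\cdots U_1A_1U_1\ct\big)
=\bigcap_{\theta\in\R^m}\ \prod_{i=1}^m\Arc_{\theta_i}(A_i)
=\bigcap_{\Dk_1,\dots,\Dk_m}\ \prod_{i=1}^m(\Dk_i\cap\C),
\end{equation}
where $U$ ranges over all orientations and $\Dk_i$ over all discs enclosing the graph of $A_i$.
\end{theorem}
\begin{proof}
We prove three inclusions in a cycle. The first is the product rule of \cite{ryu,cactus}, and we include its proof for completeness.

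Let $\lambda$ belong to the first set. If $\lambda=0$, some $A_i$ is singular and $0\in\Arc_{\theta_i}(A_i)$. Otherwise there are nonzero $x_0,\dots,x_m$ with $x_i=U_iA_iU_i\ct x_{i-1}$ and $x_m=\lambda x_0$. Let $\varphi_i=\angle(e^{\ii\theta_i}x_{i-1},x_i)$. The triangle inequality for angles gives $\lambda=|\lambda|e^{\ii(\theta_1+\dots+\theta_m+t)}$ with $|t|\leq\sum_i\varphi_i$. Split $t=\sum_it_i$ with $|t_i|\leq\varphi_i$. The numbers $e^{\ii(\theta_i+t_i)}\|x_i\|/\|x_{i-1}\|$ lie in $\Arc_{\theta_i}(A_i)$ and have product $\lambda$.

Next, let $\Pi$ satisfy \eqref{eq:leaf} for the graph of $A$, and write $\Pi_{21}=\beta e^{\ii\theta}$ with $\beta\geq0$. For $x\neq0$, $g=\|Ax\|/\|x\|$ and $\varphi=\angle(e^{\ii\theta}x,Ax)$, inequality \eqref{eq:leaf} gives
\[
\Pi_{11}+2\beta g\cos\varphi+\Pi_{22}g^2\geq0.
\]
This remains true when $\varphi$ is replaced by any $t$ with $|t|\leq\varphi$. Hence $\Arc_\theta(A)\subseteq\Dk(\Pi)$, and the second set lies in the third.

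Finally, suppose that $\lambda$ is not in the first set. Connect the $A_i$ by $m-1$ series junctions, and close the diagram with the root $\{(a,\lambda a)\}$. This network is robustly nonsingular and has degree at most three. Take $\Pi_1,\dots,\Pi_m$ from Theorem~\ref{thm:main}-3). If $\lambda=z_1\cdots z_m$ with $z_i\in\Dk(\Pi_i)\cap\C$, then $k_i=z_1\cdots z_{i-1}(1,z_i)$ defines a nonzero scalar signal with $k_i\ct\Pi_ik_i\geq0$ for all $i$. This is impossible, so $\lambda$ is not in the third set.
\end{proof}

\begin{remark}
By \cite[Thm.~4(ii)]{cactus}, the matrix $I+A_m\cdots A_1$ is nonsingular if $-1\notin\prod_i\Arc_{\theta_i}(A_i)$ for some $\theta$. For $n\geq3$, Theorem~\ref{thm:cyclic} shows that no test invariant under separate unitary similarities can do better. Its proof also gives successful angles whenever there are any: solve the LMI and take $\theta_i=\arg(\Pi_i)_{21}$.
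\end{remark}

\begin{example}
Formula \eqref{eq:cyclic} fails for $n=2$ and every $m\geq3$. Take $A_1=A_2=A_3=J_2$, and $A_i=I$ for $i>3$. By \eqref{eq:J}, an eigenvalue $1$ would produce three nonzero, pairwise orthogonal vectors in $\C^2$. So $1$ is not in the first set. However, each $\Arc_\theta(J_2)$ contains half of the unit circle and each $\Arc_\theta(I)$ contains $1$. Hence $1$ lies in the other two sets.
\end{example}

\section{Graphical Stability Analysis}\label{sec:stab}

Let $\mathcal{RH}_\infty$ denote the proper stable real rational functions. Let component $i$ be a real rational $n\times n$ transfer matrix with a right coprime factorization $G_i=N_iD_i^{-1}$ over $\mathcal{RH}_\infty$. Following \cite{phantom}, we use its pointwise graph
\[
\cA_i(s)=\{(D_i(s)x,N_i(s)x):x\in\C^n\},\qquad s\in\crhp\cup\{\infty\}.
\]
The junctions may be dynamic too. Let $\cK_\nu(s)=\ker L_\nu(s)$, where $L_\nu\in\mathcal{RH}_\infty^{d_\nu\times2d_\nu}$ has full row rank on $\crhp\cup\{\infty\}$. Each such $s$ then gives a network in the sense of Definition~\ref{def:net}.

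For a constant orientation $U$ and disturbances $w_\nu$, the network equations are
\[
(L_\nu\otimes I_n)(\xi_e)_{e\sim\nu}=w_\nu,\qquad\xi_i=(U_iD_ix_i,\,U_iN_ix_i).
\]
The unknowns are the $x_i$ and the $\xi_e$ on wires between junctions. There are $n\sum_\nu d_\nu$ scalar unknowns and as many junction equations. Let $\Phi_U(s)$ be the coefficient matrix. The network is \emph{internally stable} if $\Phi_U$ has a proper stable inverse. Equivalently, $\det\Phi_U$ has no zero in $\crhp\cup\{\infty\}$, which means that there is no nonzero solution at any such $s$. For a two-component loop this is the usual definition \cite[Lem.~1]{phantom}.

\begin{theorem}[Pointwise and Boundary Conditions]\label{thm:stab}
For a network of degree at most $d$ satisfying \eqref{eq:threshold}, the following statements are equivalent:
\begin{enumerate}
\item the network with components $U_iG_iU_i\ct$ is internally stable for all constant unitary $U_i$;
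\item a certificate exists at every $s\in\crhp\cup\{\infty\}$;
\item the network with components $G_i$ is internally stable, and a certificate exists at $s=\ii\omega$ for every $\omega\in[0,\infty]$;
\item the $2n$-channel network with the same junctions and the real rational components $O_i(G_i\oplus G_i)O_i\tp$ is internally stable for all constant real orthogonal $O_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main}, applied at each $s$, gives $1)\Leftrightarrow2)$. Together these imply 3).

Assume 3). Complex conjugation turns a certificate at $\ii\omega$ into one at $-\ii\omega$. So $\det\Phi_U$ has no zero on $\ii\R\cup\{\infty\}$ for any $U$. The set of orientations is connected and $\Phi_U$ depends continuously on $U$. By the argument principle, the number of zeros of $\det\Phi_U$ in the open right half-plane does not depend on $U$. It is zero when all $U_i=I$, so 1) holds.

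If \eqref{eq:leaf} holds for the graph of $G_i$, it also holds for the graph of $G_i\oplus G_i$. A certificate is sufficient in every dimension, so $2)\Rightarrow4)$.

Finally, given a unitary $U_i$, the real orthogonal matrix
\[
O_i=\begin{bmatrix}\mathrm{Re}\,U_i&-\mathrm{Im}\,U_i\\ \mathrm{Im}\,U_i&\mathrm{Re}\,U_i\end{bmatrix},
\]
with entrywise real and imaginary parts, maps $(x,-\ii x)$ to $(U_ix,-\ii U_ix)$. Apply $x\mapsto(x,-\ii x)$ to every input and output of a nonzero solution at $s$ in the orientation $U$. The result is a nonzero solution at $s$ of the network in 4). Hence $4)\Rightarrow1)$.
\end{proof}

\begin{remark}
The components may be unstable and may have poles on the imaginary axis. The certificates need not depend continuously on $s$. By Theorem~\ref{thm:main}, each of them can be replaced by DW separation at the same point. For $n\geq3$ and degree at most three, it can also be replaced by the discs of Corollary~\ref{cor:disc}. Statement 4) shows that a failure of the test is always witnessed by a system with real coefficients.
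\end{remark}

\section{Conclusions}\label{sec:concl}

DW separation characterizes robust nonsingularity for all networks of degree at most $d$ with $n$-channel components if and only if $n=1$ or $3d\leq n(n+2)$. In this range the test is an LMI, and it yields exact conditions for stability in all constant unitary orientations. For $n\geq3$ it reduces to arithmetic with discs on series, parallel and feedback diagrams, and to a product of arc-completed $\theta$-SRGs on cyclic loops. Our results do not cover junctions that mix the channels, or repeated components that are constrained to share one orientation.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $4)\Rightarrow3)$, add \eqref{eq:junction} over all junctions. The terms on wires between junctions cancel.

For $3)\Rightarrow2)$, the functional $(X_i)\mapsto\sum_i\tr(\Pi_iX_i)$ is negative on $\DW(\cK)$ and nonnegative on the product of the cones.

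For $2)\Rightarrow1)$, suppose that $\xi$ is a solution of norm one. Its $n$ columns are scalar signals whose squared norms add up to one. So $(\gram(\xi_i))_i$ lies in $\DW(\cK)$, and it also lies in the product of the cones.

The implication $1)\Rightarrow4)$ needs three lemmas. A \emph{relaxed solution} consists of matrices $X_e\in\Herm_2$ on the wires and $X^\nu\succeq0$ at the junctions such that:
\begin{itemize}
\item $\ran X^\nu\subseteq\cK_\nu$;
\item for each $e\sim\nu$, the $2\times2$ diagonal block of $X^\nu$ at $e$ is $X_e$;
\item $X_i\in\co\Cn(\cA_i)$ for each component $i$.
\end{itemize}
It is \emph{tight} if $\rank X^\nu\leq n$ for all $\nu$ and $X_i\in\Cn(\cA_i)$ for all $i$.

\begin{lemma}\label{lem:dual}
A network without a certificate has a nonzero relaxed solution.
\end{lemma}
\begin{proof}
We work in the space of families of matrices in $\Herm_2$ indexed by the wires. For each component $i$, take the families with an element of $\DW(\cA_i)$ on wire $i$ and zeros elsewhere. For each junction $\nu$ and each unit vector $k\in\cK_\nu$, take the family with $-\varepsilon_{\nu e}k_ek_e\ct$ on the wires $e\sim\nu$ and zeros elsewhere. The convex hull of all these families is compact. If it did not contain zero, a linear functional that is positive on it would be a certificate.

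So some convex combination vanishes. Group its terms by node, and let $X^\nu$ be the weighted sum of the matrices $kk\ct$ at $\nu$. On each wire, the lower node contributes with a plus sign and the upper node with a minus sign. Their blocks on that wire therefore agree, and we have a relaxed solution. It is nonzero because the weights add up to one.
\end{proof}

\begin{lemma}\label{lem:glue}
A robustly nonsingular network has no nonzero tight relaxed solution.
\end{lemma}
\begin{proof}
Given a tight relaxed solution, factor each $X^\nu=WW\ct$, where $W$ has $n$ columns, all in $\cK_\nu$. The $2\times n$ blocks of $W$ are vectors in $\C^{2n}$ with Gram matrices $X_e$. At component $i$, choose a vector in $\cA_i$ with Gram matrix $X_i$.

Now go down from the root. On each wire, the vectors supplied by the two ends have the same Gram matrix. By Lemma~\ref{lem:basic}-4), we can make them equal by applying one matrix $I_2\otimes U$ to all vectors of the lower node. At a junction this replaces $W$ by $WU\tp$, whose columns are still in $\cK_\nu$. At a component it defines $U_i$. We obtain a solution with $\gram(\xi_e)=X_e$ for every $e$. It must be zero, and hence so is the relaxed solution.
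\end{proof}

\begin{lemma}[Rank Reduction]\label{lem:rank}
Let $3d\leq n(n+2)$. Let $\rho_1,\dots,\rho_d,\sigma\in\Herm_2$ be density matrices with $\rank\sigma=1$. Put $\rho_1(t)=(1-t)\rho_1+t\sigma$, and $\rho_j(t)=\rho_j$ for $j\geq2$. Let $X\in\Herm_{2d}$ be nonzero and positive semidefinite, with diagonal blocks $X_j\in\nn\rho_j$. Then there are $t\in[0,1]$ and a nonzero $Y\succeq0$ of rank at most $n$ such that
\begin{equation}\label{eq:adm}
\ran Y\subseteq\ran X,\qquad Y_j\in\nn\rho_j(t)\quad(j=1,\dots,d).
\end{equation}
\end{lemma}
\begin{proof}
The pair $(t,Y)=(0,X)$ satisfies \eqref{eq:adm}. Among all such pairs with $t\in[0,1]$ and $Y\succeq0$ nonzero, choose $(t_0,Y)$ with the least rank $r$. Suppose that $r\geq n+1$, so that $r^2-1\geq3d$.

Write $Y=VV\ct$, where $V$ has $r$ columns and $2\times r$ blocks $V_j$. Define linear maps on $\Herm_r$ by
\[
\mathcal L_t(Z)=\Big(V_jZV_j\ct-\tr(V_jZV_j\ct)\,\rho_j(t)\Big)_{j=1}^d .
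\]
Their common target is the space of $d$-tuples of traceless matrices in $\Herm_2$, which has dimension $3d$. If $Z\in\ker\mathcal L_t$ is nonzero and positive semidefinite, then $(t,VZV\ct)$ satisfies \eqref{eq:adm}. The minimality of $r$ then forces $Z\succ0$.

Let $T$ be the set of $t\in[0,1]$ for which $\ker\mathcal L_t$ contains a density matrix. It contains $t_0$, and it is closed by compactness. Let $t\in T$, with density matrix $Z\succ0$. If the kernel contained a matrix $Z'$ independent of $Z$, then $Z'-\mu Z$ would be nonzero, positive semidefinite and singular for a suitable real $\mu$. This has been excluded, so the kernel is one-dimensional. Thus $\mathcal L_t$ has rank $r^2-1\geq3d$, and
\begin{equation}\label{eq:onto}
\mathcal L_t\text{ is surjective for every }t\in T.
\end{equation}
Surjectivity persists for $t'$ near $t$, so the orthogonal projection onto $\ker\mathcal L_{t'}$ is continuous in $t'$ there. For $t'$ close enough to $t$, it maps $Z$ to a positive definite matrix. Hence $T$ is also open in $[0,1]$, and $T=[0,1]$.

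At $t=1$ we now have $V_1ZV_1\ct\in\nn\sigma$ with $Z\succ0$. So $\ran V_1$ lies in the line $\ran\sigma$, and $V_1Z'V_1\ct$ is a real multiple of $\sigma$ for every $Z'\in\Herm_r$. The first entry of $\mathcal L_1$ vanishes identically, which contradicts \eqref{eq:onto}.
\end{proof}

We can now prove $1)\Rightarrow4)$. Suppose that the network is robustly nonsingular and has no certificate. By Lemma~\ref{lem:dual} it has a nonzero relaxed solution. We derive a contradiction in each of the three cases allowed by \eqref{eq:threshold}.

\smallskip
\emph{Case $n\geq3$.} The \emph{branch} of a wire $e$ consists of $e$ and everything below it. Its relaxed solutions, tight or not, are defined by the constraints at its own nodes. Let $\Rc_e$ be the convex cone of the values $X_e$ of relaxed solutions of this branch. Extension by zero and Lemma~\ref{lem:glue} show that
\begin{equation}\label{eq:hidden}
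\text{a tight relaxed solution of the branch of $e$ with $X_e=0$ is zero.}
\end{equation}
We prove the following for every wire $e$, by induction from the bottom of the tree:
\begin{itemize}
\item[(a)] every element of $\Rc_e$ is the value of a tight relaxed solution of the branch;
\item[(b)] $\Rc_e$ contains a matrix of rank one.
\end{itemize}
For the wire of a component, both follow from Lemma~\ref{lem:basic}.

Let $\nu$ be a junction whose child wires satisfy (a) and (b), and let $e$ be its parent wire, if it has one. Call $X\succeq0$ \emph{feasible} if $\ran X\subseteq\cK_\nu$ and $X_f\in\Rc_f$ for all child wires $f$. By (a), a feasible matrix of rank at most $n$ extends to a tight relaxed solution on $\nu$ and the nodes below it.

We claim that every nonzero feasible $X$ gives a nonzero feasible $Y$ of rank at most $n$, with $Y_e\in\nn X_e$ if $e$ exists. If $\nu$ has no child, then $\dim\cK_\nu=1$ and we take $Y=X$. Otherwise, choose density matrices $\rho_f$ with $X_f\in\nn\rho_f$ for all $f\sim\nu$, and with $\rho_f\in\Rc_f$ on the child wires. Property (b) makes this possible when $X_f=0$. Apply Lemma~\ref{lem:rank} with $d_\nu$ in place of $d$, with a child wire listed first, and with $\sigma$ a rank-one density matrix in the cone of that wire. The resulting $Y$ is feasible because this cone is convex. It also satisfies $Y_e\in\nn X_e$; when $X_e=0$, this follows from $\ran Y\subseteq\ran X$. The claim is proved.

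Suppose that $e$ exists. In the claim, $Y_e\neq0$ by \eqref{eq:hidden}, so rescaling proves (a) for $e$. For (b), choose a rank-one element of $\Rc_f$ on each child wire $f$. Requiring $k_f$ to lie in its range imposes $d_\nu-1$ linear conditions on $\cK_\nu$ in total, so some nonzero $k\in\cK_\nu$ satisfies them all. The matrix $kk\ct$ is feasible and has rank one. By \eqref{eq:hidden}, $k_ek_e\ct$ is a nonzero element of $\Rc_e$. This completes the induction.

Now take the nonzero relaxed solution of the whole network, and choose a junction $\nu$ with $X^\nu\neq0$ that is nearest to the root. Either $\nu$ is the root, or $X_e=0$ on its parent wire. Apply the claim to $X^\nu$ and extend $Y$ downwards. The result contradicts Lemma~\ref{lem:glue} in the first case and \eqref{eq:hidden} in the second.

\smallskip
\emph{Case $n=2$.} Here $d\leq2$. The tree is a path, there are at most two components, and every $X^\nu$ has rank at most two. Call component $i$ \emph{bad} if $X_i\notin\Cn(\cA_i)$. By Lemma~\ref{lem:glue}, it suffices to produce a nonzero relaxed solution without bad components.

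Suppose that component $1$ is bad. By Lemma~\ref{lem:basic}-2), $X_1$ is interior to $\co\Cn(\cA_1)$, so $X_1\succ0$. Walk along the path from this component. If we enter a junction through a wire $e$ with $X_e\succ0$, then $\cK_\nu$ projects onto the copy of $\C^2$ at $e$. So the junction has two ports and has the form $\{(k,Sk):k\in\C^2\}$, and its other wire carries $SX_eS\ct$. Multiplying the successive matrices, we reach a wire $f$ with $X_f=SX_1S\ct$, where either $S$ is singular, or $S$ is invertible and $f$ is the wire of component $2$.

Replace $X_1$ by a nonzero $Z\in\Cn(\cA_1)$, and update the traversed junctions accordingly. This puts $SZS\ct$ on $f$.
\begin{itemize}
\item If $S$ is invertible, the convex hulls of the shells of $(S\otimes I_n)\cA_1$ and $\cA_2$ meet. By Lemma~\ref{lem:basic}-3), we can choose $Z$ with $SZS\ct\in\Cn(\cA_2)$. Then neither component is bad.
\item If $S$ is singular, take any $Z$. Then $SZS\ct=cX_f$ for some $c\geq0$, and we multiply all matrices beyond $f$ by $c$. Component $1$ is no longer bad, and no component has become bad.
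\end{itemize}
After at most two such steps no bad component remains.

\smallskip
\emph{Case $n=1$.} Here $\cA_i$ is a line and $\ran X_i\subseteq\cA_i$. Since $X^\nu\succeq0$, the projection of $\ran X^\nu$ onto the coordinates of a wire $e\sim\nu$ is $\ran X_e$. Choose a nonzero vector in some $\ran X^\nu$. Its entry on a wire leading to another junction $\nu'$ is also the entry of a vector in $\ran X^{\nu'}$. Continuing outwards through the tree gives a nonzero scalar signal with $k_i\in\cA_i$ for all $i$. This contradicts robust nonsingularity and completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The first lemma is Weaver's theorem on quantum $2$-cliques \cite[Thm.~3.3]{weaver}. We give a short proof to keep the construction self-contained.

\begin{lemma}\label{lem:weaver}
Let $\cW\subseteq\Herm_r$ be a four-dimensional real subspace containing $I$. There is an $F\in\C^{r\times2}$ of rank two such that $Z\mapsto F\ct ZF$ is a bijection from $\cW$ onto $\Herm_2$.
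\end{lemma}
\begin{proof}
Choose $F$ of rank two so that this map has the largest possible rank, and suppose that its kernel contains some $Z\neq0$. For any $\Delta\in\C^{r\times2}$ and small real $t$, the map has the same rank at $F(t)=F+t\Delta$. So there is a smooth curve $Z(t)\in\cW$ with $Z(0)=Z$ and $F(t)\ct Z(t)F(t)=0$. Differentiation gives
\[
\Delta\ct ZF+F\ct Z\Delta\in F\ct\cW F\quad\text{for all }\Delta.
\]
If $ZF$ had a nonzero row $b\ct$, then $F\ct\cW F$ would contain $cb\ct+bc\ct$ for all $c\in\C^2$. These matrices form a three-dimensional space with no positive definite element. Together with $F\ct F$ they span $\Herm_2$, so the map would be bijective. Therefore $ZF=0$.

The same argument at $F(t)$ gives $Z(t)F(t)=0$. Differentiating again, we get $Z\Delta\in\cW F$ for all $\Delta$. The real dimension of $\cW F$ is at most three, because $ZF=0$. But the matrices $Z\Delta$ fill a real space of dimension $4\rank Z\geq4$, a contradiction.
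\end{proof}

\begin{lemma}\label{lem:planes}
Let $r\geq3$ and $3d\geq r^2$. There are nonzero $p_i,q_i\in\C^r$, $i=1,\dots,d$, such that:
\begin{enumerate}
\item $p_i\perp q_i$ and $\|p_i\|=\|q_i\|$ for all $i$;
\item $\sum_ip_ip_i\ct=\sum_iq_iq_i\ct$;
\item if $Z\in\Herm_r$ satisfies $p_i\ct Zp_i=q_i\ct Zq_i$ and $p_i\ct Zq_i=0$ for all $i$, then $Z\in\R I$.
\end{enumerate}
\end{lemma}
\begin{proof}
By a plane we mean a two-dimensional subspace $E\subseteq\C^r$. Let $\mathcal S(E)$ be the three-dimensional space of traceless Hermitian matrices with range in $E$. A matrix in $\Herm_r$ is orthogonal to $\mathcal S(E)$ exactly when its compression to $E$ is scalar.

Choose planes one at a time. At each step let $\cW$ be the orthogonal complement of the spaces $\mathcal S(E_i)$ chosen so far; it contains $I$. If $\dim\cW\geq4$, apply Lemma~\ref{lem:weaver} to a four-dimensional subspace of $\cW$ containing $I$. The plane $\ran F$ lowers $\dim\cW$ by three. If $\dim\cW<4$, apply the lemma to a four-dimensional space containing $\cW$. The plane $\ran F$ then reduces $\cW$ to $\R I$. Since $3d\geq r^2-1$, there are $d$ planes with
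\begin{equation}\label{eq:span}
\mathcal S(E_1)+\dots+\mathcal S(E_d)=\{H\in\Herm_r:\tr H=0\}.
\end{equation}

The $d$-tuples of planes form a connected real-analytic manifold, and the orthogonal projection onto $\mathcal S(E)$ is real-analytic in $E$. So each partial sum of the $\mathcal S(E_i)$ attains its largest possible dimension on a dense open set. We may therefore assume, along with \eqref{eq:span}, that each of the $d$ sums omitting one term has its largest possible dimension. By symmetry these dimensions have a common value $\delta$.

The sum \eqref{eq:span} is not direct, since $3d>r^2-1$. So some $\mathcal S(E_i)$ meets the sum of the others nontrivially. This is equivalent to $\delta+3>r^2-1$, and hence it holds for every $i$. On the space of relations
\[
\{(H_1,\dots,H_d):H_i\in\mathcal S(E_i),\ H_1+\dots+H_d=0\},
\]
no coordinate $H_i$ vanishes identically. Thus there is a relation with every $H_i\neq0$.

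Each such $H_i$ is traceless and has rank two. Its spectral decomposition gives $H_i=p_ip_i\ct-q_iq_i\ct$, where $p_i,q_i$ are orthogonal vectors of equal length spanning $E_i$. This proves 1) and 2), and 3) follows from \eqref{eq:span}.
\end{proof}

To prove the theorem, put $r=n+1$. The assumption $3d>n(n+2)$ says that $3d\geq r^2$. Let $P,Q\in\C^{d\times r}$ have the rows $p_i\ct$ and $q_i\ct$ from Lemma~\ref{lem:planes}. Then $P\ct P=Q\ct Q$. If $Qz=0$, then also $Pz=0$, and property 3) applied to $zz\ct$ gives $z=0$. So $Q\ct Q$ is invertible, and we set
\[
M=P(Q\ct Q)^{-1}Q\ct.
\]
Then $MQ=P$, and $M\ct M$ is the orthogonal projection onto $\ran Q$.

\emph{The network is robustly nonsingular.} Let $(u_i,y_i)_i$ be a solution in some orientation. Let $\mathbf u,\mathbf y\in\C^{d\times n}$ have the rows $u_i\tp$ and $y_i\tp$. From $\mathbf u=M\mathbf y$ we get $\|\mathbf u\|_F\leq\|\mathbf y\|_F$ in the Frobenius norm. From \eqref{eq:J} we get $\|y_i\|\leq\|u_i\|$ for each $i$. So all these inequalities are equalities.

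Equality in the first gives $\mathbf y=QW$ and $\mathbf u=PW$ for some $W\in\C^{r\times n}$. Equality in the others gives $\|u_i\|=\|y_i\|$ and $u_i\perp y_i$. Hence $Z=WW\ct$ satisfies the equations in Lemma~\ref{lem:planes}-3), and $Z\in\R I$. Since $\rank Z\leq n<r$, we have $Z=0$, and the solution is zero.

\emph{The shells are not separated.} For each standard basis vector $z\in\C^r$, the pair $(u,y)=(Pz,Qz)$ is a nonzero scalar signal $k$. The sum of $k_ik_i\ct$ over these $r$ signals is
\[
\begin{bmatrix}p_i\ct p_i&p_i\ct q_i\\ q_i\ct p_i&q_i\ct q_i\end{bmatrix}=\|p_i\|^2I_2\in\Cn(\cA_i).
\]
After division by $2\sum_j\|p_j\|^2$, this tuple lies in $\DW(\cK)$. So statement 2) of Theorem~\ref{thm:main} fails, and with it statements 3) and 4). \hfill$\square$

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

We use standard Gaussian rounding, together with the trace-norm formula behind Uhlmann's theorem \cite{uhlmann}.

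Since 2) fails, there is a nonzero matrix $V$ whose columns are scalar signals and whose component blocks satisfy $V_iV_i\ct=t_i\rho_i$, with $t_i\geq0$ and $\rho_i\in\DW(\cA_i)$. Let $G$ have $n$ columns and independent standard complex Gaussian entries. Then $\Xi=VG/\sqrt n$ is a signal, and it is almost surely nonzero. Its block $\Xi_i$ is distributed as $\sqrt{t_i/n}\,\rho_i^{1/2}G_0$, where $G_0$ is a $2\times n$ standard complex Gaussian matrix. In particular, $\mathbb E\|\xi_i\|^2=t_i$.

If $W\in\C^{2\times n}$ satisfies $WW\ct=I_2$, then $\rho_i^{1/2}W$ has Gram matrix $\rho_i$. By Lemma~\ref{lem:basic}-4), it is a unit vector in some $(I_2\otimes U_i)\cA_i$. Projecting $\xi_i$ onto the best such vector gives
\[
\min_{U_i}\dist\big(\xi_i,(I_2\otimes U_i)\cA_i\big)^2
\leq\|\xi_i\|^2-\max_W\big|\tr(W\ct\rho_i^{1/2}\Xi_i)\big|^2
=\|\xi_i\|^2-\|\rho_i^{1/2}\Xi_i\|_*^2,
\]
where $\|\cdot\|_*$ is the sum of the singular values.

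A matrix $B$ with two rows satisfies $\|B\|_*^2=\tr(BB\ct)+2\sqrt{\det(BB\ct)}$. By Gram--Schmidt, $\det(G_0G_0\ct)$ is a product of independent gamma variables with shapes $n$ and $n-1$. The log-convexity of the gamma function then gives
\[
\mathbb E\sqrt{\det(G_0G_0\ct)}=\frac{\Gamma(n+\frac12)\,\Gamma(n-\frac12)}{\Gamma(n)\,\Gamma(n-1)}\geq n-1 .
\]
Using $\tr\rho_i^2=1-2\det\rho_i$ and $\det\rho_i\leq1/4$, we obtain
\[
\mathbb E\|\rho_i^{1/2}\Xi_i\|_*^2\geq t_i\Big(\tr\rho_i^2+2\,\frac{n-1}{n}\det\rho_i\Big)\geq t_i\Big(1-\frac1{2n}\Big).
\]
Hence the random variable
\[
\sum_{i=1}^m\Big(\min_{U_i}\dist\big(\xi_i,(I_2\otimes U_i)\cA_i\big)^2-\frac{\|\xi_i\|^2}{2n}\Big)
\]
has nonpositive expectation. It is therefore nonpositive for some nonzero realization of $\xi$. \hfill$\square$

\end{document}
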